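# The Query Complexity of Group Distributionally Robust Optimization with Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Group distributionally robust optimization (DRO) minimizes the largest of $M$ weighted averages of $N$ losses. For smooth convex losses, its query complexity has been understood only at the extremes: for a single group and, in part, for one group per loss. We determine it for every group structure, including overlapping and weighted groups, up to logarithmic factors. For $M$ disjoint groups of equal size it is $\tilde\Theta(N+N^{2/3}(M\kappa)^{1/3}+\sqrt{N\kappa})$, where $\kappa=LD^2/\epsilon$ for smoothness $L$, diameter $D$ and accuracy $\epsilon$. The algorithm refreshes each loss on its own time scale and needs no Lipschitz assumption.

## 1 Introduction

A model with small average loss can still perform badly on a subpopulation. Group DRO addresses this by minimizing the risk of the worst group [12]. Given losses $f_1,\dots,f_N$ and a nonnegative matrix $W=(w_{gi})\in\mathbb R^{M\times N}$, the problem is

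$$\min_{x\in\mathcal X}\Big[F(x)\triangleq\max_{g\in[M]}R_g(x)\Big],\qquad R_g(x)\triangleq\sum_{i=1}^Nw_{gi}f_i(x).\tag{1}$$

The losses are convex and $L$-smooth, and $\mathcal X$ has diameter $D$. A *query* returns $f_i(x)$ and $\nabla f_i(x)$ for one index $i$ and one point $x\in\mathcal X$. We ask how many queries are needed to reach accuracy $\epsilon$.

Let $\kappa=LD^2/\epsilon$. For one uniform group the answer is $\tilde\Theta(N+\sqrt{N\kappa})$ [1, 13]. For $W=I$, at least $\Omega(N\kappa^{1/3}+\sqrt{N\kappa})$ queries are needed [5], and this is nearly attained for large $N$ [6]. Applications lie between these cases, where two difficulties meet. The maximum is sensitive to errors in the group risks, and each group risk is a long sum that one would like to subsample.

We show that the answer depends on $W$ through two numbers. Let $m_i=\max_gw_{gi}$, let $\Delta_M$ be the probability simplex, and define

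$$V\triangleq\sum_{i=1}^Nm_i^{1/3},\qquad S\triangleq\max_{\pi\in\Delta_M}\sum_{i=1}^N\sqrt{(W^\top\pi)_i},\qquad Q(W,\kappa)\triangleq N+V\kappa^{1/3}+S\sqrt\kappa .\tag{2}$$

Our **contributions** are as follows, with $\tilde O$ and $\tilde\Omega$ hiding logarithms of $N$, $M$ and $\kappa$.

- We solve (1) with $\tilde O(Q(W,\kappa))$ queries (Theorem 1).
- We prove that, for **each** matrix $W$, every randomized algorithm needs $\tilde\Omega(Q(W,\kappa))$ queries (Theorem 3).
- We extend the upper bound to convex penalties on the group weights, to strongly convex objectives, and to learning under many group constraints.

Proofs are given in the appendix.

### 1.1 Related Work

**Group DRO and the maximal loss.** The closest work is by Carmon and Hausler [4], who treat (1) with arbitrary weights using ball oracle acceleration. They cover nonsmooth and mean-square smooth losses, and they establish tightness through the two extreme group structures. Carmon, Jambulapati, Jin and Sidford [5] prove the lower bound for $W=I$ and point out a gap in the smooth regime. In [6] they close it for large $N$ by linearizing the losses, and they leave the addition of variance reduction for future work. Table 1 also lists the saddle-point methods of [9, 14].

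**Composite optimization and variance reduction.** We use entropy smoothing [10] and estimate both the values and the gradients of the inner sums, as in composite methods [16] and their application to DRO [7]. Several other ingredients have known sources:

- The rescaled loss (5) appears in accelerated proximal and sliding schemes [6, 8].
- Averaging with a snapshot to pay for gradient variance comes from Katyusha [1], and doubling epochs come from [2].
- Upward-biased importance weighting comes from Exp3.P [3].
- Proximal terms on several time scales appear in [15].

The main new step is to show that the term which pays for gradient variance also pays for the variance of the estimated group risks. The lower bound adapts the random chains of [5, 13].

## 2 Group DRO via Finite-Sum Composite Optimization

Write $f=(f_1,\dots,f_N)$. Our upper bound holds for the composite objective

$$F(x)=\max_{\pi\in\Delta_M}\big\{\langle\pi,Wf(x)\rangle-\omega(\pi)\big\},\tag{3}$$

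where $\omega:\Delta_M\to\mathbb R\cup\{+\infty\}$ is any known proper closed convex function. Problem (1) is the case $\omega=0$.

**Disjoint groups.** Suppose the groups partition the data, and group $g$ is uniform on $n_g$ points. Then $V=\sum_gn_g^{2/3}$, and $S=\max_\pi\sum_g\sqrt{\pi_gn_g}=\sqrt N$. Hence

$$Q=N+\kappa^{1/3}\sum_gn_g^{2/3}+\sqrt{N\kappa}.$$

**Overlapping groups.** Suppose each group is uniform on at least $n$ points, with arbitrary intersections. Then $Q\le N+N(\kappa/n)^{1/3}+\sqrt{N\kappa}$. So protecting polynomially many groups, each containing a constant fraction of the data, costs as much as minimizing the average loss, up to logarithms.

**Penalties and constraints.** A linear $\omega$ subtracts a threshold from each group risk, which lets us handle constraints. Other choices give CVaR, KL and $\chi^2$ robustness over the groups.

| Reference | Queries for accuracy $\epsilon$ |
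|---|---|
| Accelerated linearization [11, §2.3] | $N\epsilon^{-1/2}$ |
| Stochastic primal-dual [9], bounded losses | $M\epsilon^{-2}$ |
| Carmon and Hausler [4] | $N\epsilon^{-2/3}+\min\{\epsilon^{-2},N^{3/4}\epsilon^{-1}\}$ |
| Carmon et al. [6], applied to the risks $R_g$ | $N\epsilon^{-1/3}+n\epsilon^{-2}$ |
| Yu et al. [14] | $N+\sqrt{NM}\,\epsilon^{-1}$ |
| **Theorems 1 and 3 (upper and lower bound)** | $N+N(n\epsilon)^{-1/3}+\sqrt N\,\epsilon^{-1/2}$ |

*Table 1: Disjoint groups of size $n=N/M$, with $L=D=1$ and logarithms omitted. The four middle rows also assume 1-Lipschitz losses.*

## 3 Our Proposed Algorithm

We assume that $W$ has no zero column and that its row sums are at most 1. This loses no generality, since we can rescale and (2) depends only on the product $\kappa W$. Let $p^*=W^\top\pi^*$ attain the maximum defining $S$.

The method runs in phases. A phase receives $x_0\in\mathcal X$ and an accuracy $\delta\le LD^2$. It generates points $v_1,\dots,v_T\in\mathcal X$, with $v_0=x_0$, and the averages

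$$x_t=\frac{Tx_0+v_1+\dots+v_t}{T+t}.$$

**Parameters.** Let $\kappa_\delta=LD^2/\delta$ and $\Lambda=1+\ln M$. Let $T=2^K$, where $K\ge0$ is the least integer with $2^K\ge32\kappa_\delta\max\{\Lambda,K+1\}$. Set

$$\mu=\frac{\delta T}{(K+1)D^2},\qquad\eta=\frac{\Lambda}{\delta T},\qquad\text{so that}\qquad\mu\ge32L,\quad\eta LD^2\le\frac1{32}.\tag{4}$$

For each loss let

$$q_i=\max\big\{1,\ (\kappa_\delta\Lambda m_i)^{1/3},\ (\kappa_\delta p_i^*)^{1/2}\big\}\le T.$$

Let $H_i$ be the largest power of two not exceeding $T/q_i$. Put $h_i=H_i/T$ and $\lambda_i=Lh_i$.

**Time scales.** For $k=0,\dots,K$, divide the steps into consecutive blocks of length $2^k$. Let $z_t^k$ be the mean of the iterates $v$ over the block preceding the one that contains $t$. In the first block, $z_t^k=x_0$. In particular, $z_t^0=v_{t-1}$.

**Surrogates.** The *windows* of loss $i$ are the blocks of length $H=H_i$. In the window $\{s+1,\dots,s+H\}$ define

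$$\varphi(v)=\frac{T+s+H}{H}\,f_i\!\left(\frac{(T+s)x_s+Hv}{T+s+H}\right)-\frac{T+s}{H}\,f_i(x_s).\tag{5}$$

Let $\bar v_a$ be the mean of $v_{s+1},\dots,v_{s+a}$. The snapshot $b=b_{i,t}$ is $v_s$ when $t=s+1$. It is $\bar v_a$ when $a<t-s\le2a$ for $a\in\{1,2,4,\dots,H/2\}$. Define a surrogate and its tangent at $b$:

$$c_{i,t}(v)=2\varphi\Big(\frac{b+v}2\Big)-\varphi(b),\qquad\ell_{i,t}(v)=\varphi(b)+\langle\nabla\varphi(b),v-b\rangle .$$

Maintaining $\ell_{i,t}$ takes at most $K+2$ queries per window: one at $x_s$ and one for each snapshot. Once $v_t$ is chosen, one more query reveals

$$e_{i,t}=c_{i,t}(v_t)-\ell_{i,t}(v_t),\qquad\Delta_{i,t}=\nabla c_{i,t}(v_t)-\nabla\ell_{i,t},\qquad\gamma_{i,t}=\|\Delta_{i,t}\|^2/\lambda_i .$$

The quantity $\rho_{i,t}=\lambda_i\|v_t-b_{i,t}\|^2$ is known without a query.

**Smoothed maximum.** With $\operatorname{Ent}(\pi)=-\sum_g\pi_g\ln\pi_g$, let

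$$\Phi_t(Z)=\max_{\pi\in\Delta_M}\big\{\langle\pi,Z\rangle-(T+t)\,\omega(\pi)+\operatorname{Ent}(\pi)/\eta\big\}.$$

This function is convex and differentiable, and its gradient is the unique maximizer.

> **Algorithm 1: Phase$(x_0,\delta)$**
>
> Set $Z_0=TWf(x_0)$ and $\hat\Delta_0=0$. For $t=1,\dots,T$:
>
> 1. Update the tangents whose window or snapshot has changed.
> 2. Compute
> $$v_t=\arg\min_{v\in\mathcal X}\ \Phi_t\big(Z_{t-1}+W\ell_t(v)\big)+\langle\hat\Delta_{t-1},v\rangle+\frac\mu2\sum_{k=0}^K2^{-k}\|v-z_t^k\|^2 .$$
> 3. Set $Y_t=Z_{t-1}+W\ell_t(v_t)$, $\ \pi_t=\nabla\Phi_t(Y_t)$ and $p_t=W^\top\pi_t$.
> 4. For each $i$, independently draw $\xi_{i,t}\sim\mathrm{Bernoulli}(\nu_{i,t})$, where
> $$\nu_{i,t}=16\big(p_{i,t}\lambda_i/\mu+\eta m_i\rho_{i,t}\big).$$
> 5. Query the losses with $\xi_{i,t}=1$, and set
> $$\hat r_{i,t}=\frac{\xi_{i,t}}{\nu_{i,t}}\Big(e_{i,t}+\frac{\gamma_{i,t}}8\Big),\qquad\hat\Delta_t=\sum_i\frac{\xi_{i,t}}{\nu_{i,t}}\,p_{i,t}\Delta_{i,t},\qquad Z_t=Y_t+W\hat r_t .$$
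>
> Return $x_T$.

By (4), $\nu_{i,t}\le1$. If $\nu_{i,t}=0$, then $v_t=b_{i,t}$, the residuals vanish, and we take the corresponding terms to be zero. All queries lie in $\mathcal X$.

The first term of $\nu_{i,t}$ controls the gradient noise. The second controls the noise in every group risk, including groups that currently have negligible weight. The proximal terms keep the iterates close to the snapshots on average, which makes this second term affordable.

**The full method.** Query all losses at one point of $\mathcal X$. Let $x^{(0)}$ minimize (3) over $\mathcal X$ with each loss replaced by its tangent there. Put $\delta_j=(3/4)^jLD^2/12$ and $x^{(j+1)}=\text{Phase}(x^{(j)},\delta_j)$. Return the first $x^{(j)}$ with $6\delta_j\le\epsilon$.

## 4 Convergence Analysis

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex with $L$-Lipschitz gradient. The set $\mathcal X$ is compact and convex, with Euclidean diameter at most $D$.

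Write $F^*=\min_{\mathcal X}F$. We take $\kappa\ge2$, since otherwise $x^{(0)}$ is already $\epsilon$-optimal.

### 4.1 Convex Objectives

**Theorem 1.** *Under Assumption 1, the method returns $x\in\mathcal X$ with $\mathbb EF(x)-F^*\le\epsilon$ for objective (3). Its expected number of queries is*

$$O\Big(\big(N\log\kappa+V(\kappa\Lambda)^{1/3}+S\sqrt\kappa\big)\log(\kappa\Lambda)\Big),\qquad\Lambda=1+\ln M .$$

**Comparison with previous results.** In the setting of Table 1, take $\epsilon=1/n$. Theorem 1 uses $\tilde O(N)$ queries, while every earlier bound in the table is at least $Nn^{1/3}$. For $W=I$, it matches the lower bound of [5] up to logarithms for all $N$.

**Remark 1.** The theorem counts queries. Step 2 is an explicit strongly convex program that uses none, and we treat it as solved exactly. There are $\tilde O(\kappa)$ such steps. We make no optimality claim about arithmetic cost.

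### 4.2 Strongly Convex and Constrained Objectives

**Corollary 2.** *Under Assumption 1, each of the following can be achieved with probability $1-\zeta$. Here $\tilde O$ also hides logarithms of $1/\zeta$, $L/\sigma$ and $B/\epsilon$.*

*(a) If $F$ is $\sigma$-strongly convex, an $\epsilon$-minimizer is found with $\tilde O(Q(W,L/\sigma))$ expected queries.*

*(b) Suppose $\mathrm{OPT}=\min\{R_1(x):x\in\mathcal X,\ R_g(x)\le\beta_g\text{ for }g\ge2\}$ lies in a known interval of length $B$. A point with $R_1(x)\le\mathrm{OPT}+\epsilon$ and $R_g(x)\le\beta_g+\epsilon$ for all $g\ge2$ is found with $\tilde O(Q(W,\kappa))$ expected queries.*

### 4.3 Lower Bound

**Theorem 3.** *Fix any $W$, $L$, $D$ and $\epsilon$, and let $\mathcal X$ be a ball of diameter $D$ in sufficiently high dimension. Suppose a randomized algorithm solves (1) with expected error at most $\epsilon$ for all losses satisfying Assumption 1. Then on some instance its expected number of queries is*

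$$\Omega\left(N+\frac{V\kappa^{1/3}+S\sqrt\kappa}{1+\ln N}\right).$$

**Remark 2.** If $\kappa m_i\ge11^3$ for all $i$, the hard losses can also be taken $LD$-Lipschitz on $\mathcal X$. At lower accuracy, the term $N$ relies on steep linear losses, which the $M\epsilon^{-2}$ bound in Table 1 excludes.

**Remark 3.** The factor $\Lambda^{1/3}$ in Theorem 1 cannot be dropped when there are very many groups. Let $N=k^2$, let the groups be all $k$-subsets, and let $\kappa=(11k)^3$. Then $Q=\Theta(N^{4/3})$ and $V(\kappa\Lambda)^{1/3}=\Theta(N^{3/2}\log^{1/3}N)$, and $\Omega(N^{3/2})$ queries are necessary.

## 5 Conclusion

For every group structure, the query complexity of smooth convex group DRO is $N+V\kappa^{1/3}+S\sqrt\kappa$, up to logarithms of $N$, $M$ and $\kappa$. It remains open to attain this with nearly linear arithmetic cost per query. It also remains open to give a sharp formula for each $W$ when the losses are nonsmooth or $\log M$ is polynomial in $N$.

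## References

[1] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[2] Z. Allen-Zhu and Y. Yuan. Improved SVRG for non-strongly-convex or sum-of-non-convex objectives. ICML, 2016.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[4] Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225.

[5] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778.

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. arXiv:2311.10886.

[7] F. Haddadpour, M. M. Kamani, M. Mahdavi and A. Karbasi. Learning distributionally robust models at scale via composite optimization. arXiv:2203.09607.

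[8] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[9] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim., 2009.

[10] Y. Nesterov. Smooth minimization of non-smooth functions. Math. Program., 2005.

[11] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[12] S. Sagawa, P. W. Koh, T. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. ICLR, 2020.

[13] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003.

[14] D. Yu, Y. Cai, W. Jiang and L. Zhang. Efficient algorithms for empirical group distributionally robust optimization and beyond. ICML, 2024.

[15] J. Zhang and P. Jaillet. Multi-timescale gradient sliding for distributed optimization. Preprint, 2025.

[16] J. Zhang and L. Xiao. A stochastic composite gradient method with incremental variance reduction. NeurIPS, 2019.

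# Appendix

## A General Lemmas

Fix a phase and a minimizer $x^*$ of $F$ over $\mathcal X$. Let $\mathbb E_t$ be the expectation over the draws of step $t$, given the past. The quantities $v_t,\pi_t,p_t,e_t,\gamma_t,\rho_t$ and $\Delta_{i,t}$ are determined by the past. Define the movement of the iterates by

$$J_k=2^{-k}\sum_{t=1}^T\|v_t-z_t^k\|^2,\qquad J=\sum_{k=0}^KJ_k .$$

**Lemma 4 (surrogates).** *For every $i$ and $t$:*

*(a) $0\le e_{i,t}\le\sqrt{\gamma_{i,t}\rho_{i,t}}$ and $\gamma_{i,t}\le\rho_{i,t}/4$.*

*(b) $c_{i,t}(v_t)+\gamma_{i,t}/2\le f_i(x^*)+\langle\nabla c_{i,t}(v_t),v_t-x^*\rangle$.*

*(c) $2Tf_i(x_T)\le Tf_i(x_0)+\sum_tc_{i,t}(v_t)+LJ_0/4$.*

*(d) $\sum_t\|v_t-b_{i,t}\|^2\le34H_iJ$.*

*Proof.* We drop the index $i$. The function $\varphi$ is convex and $\lambda$-smooth, and convexity of $f$ gives $\varphi\le f$. Put $y=(b+v_t)/2$. Then $\nabla c_t(v_t)=\nabla\varphi(y)$ and $\Delta_t=\nabla\varphi(y)-\nabla\varphi(b)$.

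(a) Since $\ell_t$ is the tangent of the convex function $c_t$ at $b$,

$$0\le e_t\le\langle\Delta_t,v_t-b\rangle\le\sqrt{\gamma_t\rho_t}.$$

Smoothness gives $\|\Delta_t\|\le\lambda\|v_t-b\|/2$, so $\gamma_t\le\rho_t/4$.

(b) The standard inequality for smooth convex functions [11, Theorem 2.1.5] gives

$$\varphi(b)\ge\varphi(y)+\langle\nabla\varphi(y),b-y\rangle+\|\Delta_t\|^2/(2\lambda).$$

Since $y-b=v_t-y$, it follows that

$$c_t(v_t)+\gamma_t/2\le\varphi(y)+\langle\nabla\varphi(y),v_t-y\rangle\le\varphi(x^*)+\langle\nabla\varphi(y),v_t-x^*\rangle .$$

Now use $\varphi(x^*)\le f(x^*)$.

(c) Fix a window. For each power of two $a<H$, Jensen's inequality gives

$$\sum_{t=s+a+1}^{s+2a}c_t(v_t)\ge2a\,\varphi(\bar v_{2a})-a\,\varphi(\bar v_a).$$

At the first step, smoothness gives $c_{s+1}(v_{s+1})\ge\varphi(\bar v_1)-\frac L4\|v_{s+1}-v_s\|^2$. Adding these inequalities,

$$\sum_{t=s+1}^{s+H}c_t(v_t)+\frac L4\|v_{s+1}-v_s\|^2\ge H\varphi(\bar v_H)=(T+s+H)f(x_{s+H})-(T+s)f(x_s).$$

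Sum over the windows.

(d) The first steps of the windows contribute at most $J_0$, which settles the case $H=1$. Suppose $H=2^k>1$. In one window let $z=z_t^k$, $u_j=\|v_{s+j}-z\|$ and $U_j=(u_1+\dots+u_j)/j$. For $a<j\le2a$ we have $\|\bar v_a-z\|\le U_a\le2U_j$. Hence

$$\|v_{s+j}-\bar v_a\|^2\le2u_j^2+8U_j^2 .$$

Hardy's inequality states that $\sum_jU_j^2\le4\sum_ju_j^2$. So the remaining steps of all windows contribute at most $34HJ_k$. ∎

**Lemma 5 (estimators).** *For every $t$ and $g$:*

*(a) $\mathbb E_t\exp\big(\eta(W(e_t-\hat r_t))_g\big)\le1$.*

*(b) $\mathbb E_t\Phi_t(Z_t)\le\Phi_t(Y_t)+\langle p_t,e_t+\frac5{16}\gamma_t\rangle$.*

*(c) $\mathbb E_t\hat\Delta_t=\sum_ip_{i,t}\Delta_{i,t}$ and $\frac2\mu\mathbb E_t\|\hat\Delta_t\|^2\le\frac3{16}\langle p_t,\gamma_t\rangle$.*

*Proof.* We drop the index $t$. Lemma 4(a) gives $e_i+\gamma_i/4\le\frac98\sqrt{\gamma_i\rho_i}$. Therefore

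$$e_i+\gamma_i/4\le\rho_i\le LD^2,\qquad(e_i+\gamma_i/4)^2\le2\gamma_i\rho_i.\tag{6}$$

Fix $g$ and let $X_i=\eta w_{gi}\hat r_i$. Since $\nu_i\ge16\eta w_{gi}\rho_i$, (6) implies

$$0\le X_i\le1,\qquad\mathbb EX_i=\eta w_{gi}(e_i+\gamma_i/8),\qquad\mathbb EX_i^2\le\eta w_{gi}\gamma_i/8 .$$

Using $\exp(u)\le1+u+u^2$ for $|u|\le1$, we obtain

$$\mathbb E\exp(-X_i)\le\exp(-\eta w_{gi}e_i),\qquad\mathbb E\exp(X_i)\le\exp\big(\eta w_{gi}(e_i+\gamma_i/4)\big).\tag{7}$$

(a) The $X_i$ are independent. Multiply the first inequality of (7) over $i$.

(b) Let $\Psi$ be the function maximized in $\Phi(Y)$, so that $\pi$ is its maximizer. Take $\pi'$ with $\omega(\pi')<\infty$, and let $\pi_\theta=(1-\theta)\pi+\theta\pi'$. Convexity of $\omega$ and the formula for the entropy of a mixture give

$$0\ge\Psi(\pi_\theta)-\Psi(\pi)\ge\theta\big(\Psi(\pi')-\Psi(\pi)\big)+\frac\theta\eta\mathrm{KL}(\pi'\|\pi_\theta).$$

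Dividing by $\theta$ and letting $\theta\to0$ yields $\Psi(\pi')\le\Phi(Y)-\mathrm{KL}(\pi'\|\pi)/\eta$. By the Gibbs variational formula,

$$\Phi(Y+W\hat r)\le\Phi(Y)+\frac1\eta\ln\sum_g\pi_g\exp\big(\eta(W\hat r)_g\big).$$

Put $\theta_g=\eta(W(e+\gamma/4))_g$. By Jensen's inequality, independence and (7), the last term has expectation at most $\eta^{-1}\ln\sum_g\pi_g\exp(\theta_g)$. The row sums of $W$ are at most 1, so (4) and (6) give

$$0\le\theta_g\le1,\qquad\theta_g^2\le2\eta^2LD^2(W\gamma)_g\le\eta(W\gamma)_g/16 .$$

The expectation is therefore at most $\eta^{-1}\sum_g\pi_g(\theta_g+\theta_g^2)\le\langle p,e+\frac5{16}\gamma\rangle$.

(c) The mean is immediate. By independence, $\sum_ip_i\le1$ and $\nu_i\ge16p_i\lambda_i/\mu$,

$$\mathbb E\|\hat\Delta\|^2\le\Big\|\sum_ip_i\Delta_i\Big\|^2+\sum_i\frac{p_i^2\|\Delta_i\|^2}{\nu_i}\le\Big(L+\frac\mu{16}\Big)\langle p,\gamma\rangle\le\frac{3\mu}{32}\langle p,\gamma\rangle .\qquad∎$$

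**Lemma 6 (proximal steps).** *Let $G_t=\sum_ip_{i,t}\nabla\ell_{i,t}$. On every run,*

$$\sum_{t=1}^T\langle G_t+\hat\Delta_t,v_t-x^*\rangle\le\delta T-\frac{3\mu}8J+\frac2\mu\sum_{t=1}^T\|\hat\Delta_t\|^2 .$$

*Proof.* The optimality condition in Step 2 gives

$$\langle G_t+\hat\Delta_{t-1},v_t-x^*\rangle\le-\mu\sum_k2^{-k}\langle v_t-z_t^k,v_t-x^*\rangle .$$

Consider a block of length $2^k$. Let $z=z_t^k$, let $z'$ be the mean of its iterates, and let $A$ be the mean of $\|v_t-z\|^2$ over the block. Since $\|z'-z\|^2\le A$,

$$2^{-k}\sum_{t\in\text{block}}\langle v_t-z,v_t-x^*\rangle=A+\langle z'-z,z-x^*\rangle\ge\frac{A+\|z'-x^*\|^2-\|z-x^*\|^2}2 .$$

The distances telescope over the blocks. Summing over $k$ and using $\mu(K+1)D^2=\delta T$,

$$\sum_t\langle G_t+\hat\Delta_{t-1},v_t-x^*\rangle\le\frac{\delta T}2-\frac\mu2J .$$

Set $v_{T+1}=x^*$. Replacing $\hat\Delta_{t-1}$ by $\hat\Delta_t$ changes the left side by

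$$\sum_t\langle\hat\Delta_t,v_t-v_{t+1}\rangle\le\frac2\mu\sum_t\|\hat\Delta_t\|^2+\frac\mu8(J_0+D^2).$$

The claim follows from $J_0\le J$ and $\mu D^2\le\delta T$. ∎

## B Proof of Theorem 1

### B.1 Progress in one phase

We condition on $x_0$. Substituting $\pi_t$ into the maximum defining $\Phi_{t-1}(Z_{t-1})$ gives

$$\Phi_t(Y_t)\le\Phi_{t-1}(Z_{t-1})+\langle p_t,\ell_t(v_t)\rangle-\omega(\pi_t).$$

Apply Lemma 5(b), then Lemma 4(b) and $\langle p_t,f(x^*)\rangle-\omega(\pi_t)\le F^*$:

$$\begin{aligned}\mathbb E_t\Phi_t(Z_t)-\Phi_{t-1}(Z_{t-1})&\le\big\langle p_t,c_t(v_t)+\tfrac5{16}\gamma_t\big\rangle-\omega(\pi_t)\\&\le F^*+\mathbb E_t\langle G_t+\hat\Delta_t,v_t-x^*\rangle-\tfrac3{16}\langle p_t,\gamma_t\rangle .\end{aligned}$$

Take expectations, sum over $t$ and apply Lemma 6. By Lemma 5(c), the terms $-\frac3{16}\langle p_t,\gamma_t\rangle$ cancel the second moments of $\hat\Delta_t$. Since $\Phi_0(Z_0)\le TF(x_0)+\delta T$,

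$$\mathbb E\Phi_T(Z_T)\le TF(x_0)+TF^*+2\delta T-\frac{3\mu}8\mathbb EJ.\tag{8}$$

Next let $\Xi_g=\sum_t(W(e_t-\hat r_t))_g$. Iterating Lemma 5(a) gives $\mathbb E\exp(\eta\Xi_g)\le1$. Hence

$$\mathbb E\max_g\Xi_g\le\frac{\ln M}\eta\le\delta T .$$

Lemma 4(c) gives $2TR_g(x_T)\le(Z_T)_g+\Xi_g+LJ_0/4$ for every $g$. Entropy is nonnegative and $L/4\le\mu/8$, so

$$2TF(x_T)\le\Phi_T(Z_T)+\max_g\Xi_g+\frac\mu8J .$$

Combining this with (8),

$$2T\,\mathbb E[F(x_T)-F^*]+\frac\mu4\mathbb EJ\le T\big(F(x_0)-F^*\big)+3\delta T.\tag{9}$$

### B.2 Accuracy

We show by induction that $\mathbb EF(x^{(j)})-F^*\le6\delta_j$. The linearized objective defining $x^{(0)}$ lies between $F-LD^2/2$ and $F$ on $\mathcal X$, which proves the case $j=0$. For the inductive step, (9) gives

$$\mathbb EF(x^{(j+1)})-F^*\le3\delta_j+\tfrac32\delta_j=6\delta_{j+1}.$$

The output therefore has expected error at most $\epsilon$.

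Since $F(x_T)\ge F^*$, (9) also bounds the movement in every phase:

$$\mathbb EJ\le36\,\delta T/\mu=36(K+1)D^2.\tag{10}$$

### B.3 Number of queries

In one phase, the tangents and $Z_0$ cost at most $(K+2)\sum_i1/h_i$ queries. The expected number of sampled queries is $\mathbb E\sum_{i,t}\nu_{i,t}$, which has two parts. For the first,

$$\sum_{i,t}\frac{p_{i,t}\lambda_i}\mu\le\frac{TL}\mu\max_g(Wh)_g=(K+1)\kappa_\delta\max_g(Wh)_g .$$

For the second, Lemma 4(d) and (10) give

$$\mathbb E\sum_{i,t}\eta m_i\rho_{i,t}\le34\,\eta LT\,\mathbb EJ\sum_im_ih_i^2=O\Big(K\kappa_\delta\Lambda\sum_im_ih_i^2\Big).$$

The phase thus costs

$$O(K)\cdot\Big[\sum_i\frac1{h_i}+\kappa_\delta\max_g(Wh)_g+\kappa_\delta\Lambda\sum_im_ih_i^2\Big].\tag{11}$$

Every $p_i^*$ is positive, because $W$ has no zero column and the square root has infinite slope at zero. Optimality of $p^*$ in the direction of row $g$ gives $\sum_i(w_{gi}-p_i^*)/\sqrt{p_i^*}\le0$. That is,

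$$\sum_i\frac{w_{gi}}{\sqrt{p_i^*}}\le S\qquad\text{for every }g .$$

Since $1/(2q_i)<h_i\le1/q_i$, the three terms in (11) are at most

$$2\big(N+V(\kappa_\delta\Lambda)^{1/3}+S\sqrt{\kappa_\delta}\big),\qquad S\sqrt{\kappa_\delta},\qquad V(\kappa_\delta\Lambda)^{1/3},$$

respectively. There are $O(\log\kappa)$ phases. Across them, $\kappa_\delta$ grows geometrically and stays below $6\kappa$, and $K=O(\log(\kappa\Lambda))$. Summing proves the theorem. ∎

## C Proof of Corollary 2

By Markov's inequality, a run with target $\epsilon/2$ is $\epsilon$-optimal with probability at least $1/2$. Evaluating $F$ takes $N$ queries. So the best of logarithmically many runs is $\epsilon$-optimal with any prescribed confidence. We use this version below, with a union bound over the calls.

(a) Start from $x^{(0)}$, whose error is at most $LD^2/2$. If $F(x)-F^*\le E$, then $\|x-x^*\|^2\le2E/\sigma$. Solve the problem to accuracy $E/2$ on the intersection of $\mathcal X$ with this ball around $x$. The parameter $\kappa$ of this call is at most $16L/\sigma$. After $O(\log\kappa)$ such calls, the error is at most $\epsilon$.

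(b) For a level $\tau$, let

$$F_\tau=\max\Big\{R_1-\tau,\ \max_{g\ge2}(R_g-\beta_g)\Big\}.$$

This has the form (3) with linear $\omega$. Compute an $\epsilon/2$-minimizer $x_\tau$, and accept $\tau$ if $F_\tau(x_\tau)\le\epsilon/2$. Every $\tau\ge\mathrm{OPT}$ is accepted. Bisection therefore maintains a lower endpoint that is at most $\mathrm{OPT}$ and an accepted upper endpoint. Once they are within $\epsilon/2$, the point computed for the upper endpoint has the required properties. ∎

## D Proof of Theorem 3

Rescale so that $\mathcal X$ is the unit ball and $\kappa=4L/\epsilon$. Let $q$ be the algorithm's worst-case expected number of queries. Call a run *successful* if it uses at most $8q$ queries and has error at most $8\epsilon$. By Markov's inequality, a run succeeds with probability at least $3/4$ on every instance.

### D.1 The term $N$

Choose $i\in[N]$ and a sign $\chi$ uniformly. Let $f_i(x)=A(1-\chi x_1)$ with $A>8\epsilon/\min_jm_j$, and let the other losses vanish. Then $F^*=0$, and success requires $\chi x_1>0$.

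Suppose $8q\le N/4$. Within $8q$ queries the algorithm finds $i$ with probability at most $1/4$. Otherwise its view is independent of $\chi$. It succeeds with probability at most $5/8$, a contradiction. Hence

$$q\ge N/32.\tag{12}$$

### D.2 A random chain

Fix a nonempty $I\subseteq[N]$ and an integer $n\ge1$, and put $\alpha=1/(6n^{3/2})$. Take $n$ disjoint blocks of $d'$ coordinates. Independently for $t=1,\dots,n$, choose a uniform coordinate $j_t$ in block $t$ and a uniform index $i_t\in I$. Write $y_0=n^{-1/2}$ and $y_t=x_{j_t}$, and define

$$\psi_t(x)=\frac L8\,(y_{t-1}-y_t-2\alpha)_+^2,\qquad f_i=\sum_{t:\,i_t=i}\psi_t .$$

Each $f_i$ is nonnegative and convex. It is $L$-smooth because the difference operator has norm at most 2. All losses and gradients vanish at the unit vector with $y_1=\dots=y_n=n^{-1/2}$. Thus $F^*=0$, and the losses are $LD$-Lipschitz on $\mathcal X$.

If $y_n\le\alpha$, then $\sum_t(y_{t-1}-y_t-2\alpha)\ge1/(2\sqrt n)$. By the Cauchy–Schwarz inequality,

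$$\sum_t\psi_t(x)\ge\frac L{32n^2},\qquad\max_t\psi_t(x)\ge\frac L{32n^3}.\tag{13}$$

**Lemma 7.** *For large enough $d'$, the probability that an algorithm stops within $|I|n/4$ queries and outputs a point with $y_n>\alpha$ is at most $5/8$.*

*Proof.* Consider a modified oracle with a counter $k$, initially 0. On a query $(i,x)$, it increases $k$ by one if $k<n$ and $i=i_{k+1}$. It then answers using only the links $\psi_1,\dots,\psi_k$.

Call a query or output *lucky* if $|y_t|>\alpha$ for some $t>k$, where $k$ is the counter just before it. Given the past, the coordinates $j_t$ with $t>k$ are still uniform in their blocks. A point in the unit ball has at most $\alpha^{-2}$ coordinates of magnitude above $\alpha$. So each point is lucky with probability at most $1/(\alpha^2d')$. For large $d'$, a lucky point occurs within the budget with probability at most $1/8$.

At a point that is not lucky, every link $\psi_t$ with $t\ge k+2$ has zero value and gradient. The link $\psi_{k+1}$ matters only if $i=i_{k+1}$, and then the modified oracle includes it. The true and modified runs therefore coincide until a lucky point occurs.

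Now extend the modified run with arbitrary queries until $k=n$. Let stage $t$ consist of the queries made while $k=t-1$. No answer depends on $i_t$ before this stage ends. So, given the earlier stages, it lasts more than $|I|/2$ queries with probability at least $1/2$. The number of such stages dominates a $\mathrm{Binomial}(n,1/2)$ variable, and is at least $n/2$ with probability at least $1/2$. In that case $k<n$ throughout the budget, and an output that is not lucky has $y_n\le\alpha$. ∎

Consequently, whenever (13) forces $F(x)>8\epsilon$, we have

$$q\ge|I|\,n/32.\tag{14}$$

### D.3 The terms $V$ and $S$

Order the $m_i$ decreasingly as $m_{(1)},m_{(2)},\dots$, and let $I$ contain the first $j$ indices. The losses are nonnegative, so $F\ge m_{(j)}\max_t\psi_t$. Take $n=\lfloor(\kappa m_{(j)})^{1/3}/11\rfloor$. If $n\ge1$, then (13) gives $F(x)\ge11^3\epsilon/128>8\epsilon$, so (14) holds. It holds trivially if $n=0$. Adding (12),

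$$64q\ge j(n+1)\ge j\,(\kappa m_{(j)})^{1/3}/11 .$$

Divide by $j$ and sum over $j$ to obtain $V\kappa^{1/3}\le704\,q\,(1+\ln N)$.

Next order the $p_i^*$ decreasingly, and let $I$ contain the first $j$ indices. Then

$$F\ge\sum_ip_i^*f_i\ge p_{(j)}^*\sum_t\psi_t .$$

Take $n=\lfloor(\kappa p_{(j)}^*)^{1/2}/33\rfloor$. If $n\ge1$, then (13) gives $F(x)\ge33^2\epsilon/128>8\epsilon$. The same argument yields $S\sqrt\kappa\le2112\,q\,(1+\ln N)$.

Only finitely many chains were used, so one dimension accommodates them all. Together with (12), these two bounds prove Theorem 3. ∎

### D.4 Proof of Remarks 2 and 3

If $\kappa m_i\ge11^3$ for all $i$, then (14) with $I=[N]$ and $n=1$ already gives (12). Only the Lipschitz chain instances are then needed, which proves Remark 2.

In Remark 3, $m_i=1/k$, $S=\sqrt N$ and $\Lambda=\Theta(k\log N)$, which give the stated values. Take $I=[N]$ and $n=k$. Some group contains all of $i_1,\dots,i_k$, so (13) gives $F(x)\ge L/(32k^3)>8\epsilon$. By (14), $q\ge Nk/32=N^{3/2}/32$. ∎
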